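# Minimax prediction risk with a normal future error and two types of past measurement errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** A response $Y$ is to be predicted from a covariate $X$ measured with standard normal error, using $n$ past observations whose measurement errors have other known distributions. At a fixed point, the known convergence rates depend on the errors only through the decay of their characteristic functions. We show that these rates fail for the excess mean squared error of the prediction. All results are minimax over bounded regressions and designs with a bound on $E\exp(|X|^{1/2})$. If the past errors are Laplace, logistic or Student, the risk is $n^{-1/2+o(1)}$, although the pointwise squared error is of order $1/n$. Adding $m=n^{a+o(1)}=O(n)$ observations with a normal error of variance $\tau^2>1$ improves the exponent if and only if $a>1-1/(2\tau^2)$. For samples of comparable size and $\tau^2\ge2$, the two together give a polynomially smaller risk than either alone. If instead the past errors have exponential moments and non-vanishing characteristic functions decaying like $\exp(-\mu_2|t|^{\lambda_2})$ with $\lambda_2>2$, we find the exact logarithmic asymptotics of the risk. Its exponent is $2\pi/(\pi+4)$ times the pointwise exponent of the deconvolution estimator.

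**Keywords and phrases.** Measurement errors, nonparametric prediction, minimax risk, pooled samples, spectral gap.

**AMS-MS Classification.** 62G08, 62G20, 62C20.

## 1 Introduction

A regression fitted to contaminated covariates is often applied later to covariates measured with another instrument. Carroll, Delaigle and Hall (2009), CDH below, modelled this with past data $(Y_j,W_j)$, $W_j=X_j+U_j$, and a future covariate $T=X+U^F$. They estimated $\mu(x)=E(Y|T=x)$ at a fixed $x$. Their rates range from root-$n$ to much slower ones and depend on the past errors through $\sum_j|Ee^{itU_j}|^2$. Mynbaev and Martins-Filho (2015), MM below, removed the smoothness conditions on the regression and on the density of $X$. They also studied past errors of two super-smooth types. In their analysis, the sample whose characteristic function decays faster drops out of the limit distribution.

A predictor, however, is used at the random point $T$, and the cost of estimating it is $E(\hat\mu(T)-\mu(T))^2$. We ask whether the pointwise rates hold for this risk, and whether the sample with the smoother error is still negligible. We take $U^F$ to be normal, as in the simulations of MM. We assume no smoothness, only a bounded regression and a bound on $E\exp(|X|^{1/2})$. The answer to both questions can be negative.

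Our first result concerns past errors with exponential or heavier tails, such as Laplace errors. The minimax risk is then $n^{-1/2+o(1)}$, however small the fixed scale of the errors. A second sample, whose normal error is larger than the future error, changes $\sum_j|Ee^{itU_j}|^2$ by at most a constant factor. Nevertheless it improves the rate, even if it contains a vanishing fraction of the data. We find the exact power of $n$ at which the improvement begins.

Our second result concerns the ordering of errors assumed in the theory of MM, where both past errors are smoother than the future one. If the past errors have exponential moments and the less smooth one has a non-vanishing characteristic function, the pointwise exponent is multiplied by exactly $2\pi/(\pi+4)\approx0.88$.

We know of no earlier minimax result for this risk in the CDH model. Delaigle, Hall and Müller (2007) obtained root-$n$ rates with error-free past covariates, on compact sets where the density of $T$ is bounded below. Butucea and Tsybakov (2008) and Butucea and Comte (2009) treat super-smooth targets and linear functionals in deconvolution, under losses that involve no division by a small density. Prediction risk is studied by Liu (2026) for normal empirical Bayes and by Dang, Patil and Rinaldo (2026) for linear models, in both cases with identical past and future errors. Pooled samples can beat each of their parts when the covariate distributions differ (Wu et al., 2026; Zamolodtchikov, 2026). Here both samples have the same distribution of $(X,Y)$, and only the instruments differ.

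Several of our tools are borrowed. Inverting a normal convolution by a series of derivatives is classical; see Masry and Rice (1992). Distributions with widely separated components were used to obtain slow rates for Gaussian-smoothed empirical measures by Goldfeld et al. (2020) and Block et al. (2022). Outer functions, and the construction of an entire function by discretizing a Riesz measure, are standard in the study of spectral gaps (Koosis, 1988, 1992).

Section 2 defines the risk and gives the first result. Section 3 gives the second, and Section 4 is a summary. The proofs are in the appendix.

## 2 Past errors with heavier than normal tails

We write $\mathcal F_f(t)=\int e^{itx}f(x)dx$. The $N(0,v)$ density is $\gamma_v$, and $\gamma=\gamma_1$. The letters $c$ and $C$ denote positive constants that may change between occurrences. They do not depend on $n$, $x$ or the unknown functions.

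### 2.1 The model and the risk

Let $Y_j=g(X_j)+\varepsilon_j$ and $W_j=X_j+U_j$ for $j=1,\dots,n$, with all $X_j,U_j,\varepsilon_j$ independent. The $X_j$ have density $f$. As in MM, $U_1,\dots,U_m$ are distributed as $V_1$ and $U_{m+1},\dots,U_n$ as $V_2$. The error $V_i$ has known density $f_i$ and characteristic function $\phi_i$.

**Assumption 2.1.** *$U^F\sim N(0,1)$ and $\limsup m/n<1$. The $\varepsilon_j$ have a fixed common distribution with mean zero and finite variance. For a fixed $C_0>1$, the pair $(f,g)$ ranges over*
$$\mathcal C=\Big\{(f,g):\ |g|\le1,\ \int e^{\sqrt{|x|}}f(x)dx\le C_0\Big\}.$$

Put $f_T=f*\gamma$ and $d_T=(gf)*\gamma$, so that $\mu=d_T/f_T$. For a new pair $(Y,T)$ independent of the data,
$$E(Y-\hat\mu(T))^2-E(Y-\mu(T))^2=E\int(\hat\mu-\mu)^2f_T .$$
We study the minimax risk
$$R_n=\inf_{\hat\mu}\sup_{(f,g)\in\mathcal C}E\int(\hat\mu-\mu)^2f_T .$$
By Markov's inequality, uniformly over $\mathcal C$,
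$$\int_{|x|>M}f_T(x)dx\le Ce^{-\sqrt M}.\tag{2.1}$$

**Assumption 2.2.** *(1) $V_1\sim N(0,\tau^2)$ with $\tau>1$.*

*(2) $f_2(x+y)\le Ce^{C|y|}f_2(x)$ for all $x,y$. The function $\phi_2$ has no zeros, and $\log|\phi_2(t)|=o(t^2)$ as $|t|\to\infty$.*

*(3) $\log(1+m)/\log n\to a\in[0,1]$.*

Part (2) holds at every scale for the Laplace, logistic and Student distributions, and for symmetric stable distributions of index less than 2. Since $\phi_1/\phi_2\to0$ at infinity, the usual classification ranks $V_1$ as the worse error.

### 2.2 A class of estimators for $\mu$

Fix $v>0$ and an integer $N\ge0$, and let $b=\tau^2+v$. Define real bounded functions $K_1,K_2$ by
$$\mathcal F_{K_1}(t)=e^{-vt^2/2}\sum_{0\le k<N}\frac{[(b-1)t^2/2]^k}{k!},\qquad
\mathcal F_{K_2}(t)=\frac{e^{-bt^2/2}}{\phi_2(t)}\sum_{k\ge N}\frac{[(b-1)t^2/2]^k}{k!}.$$
Then $K_1*f_1+K_2*f_2=\gamma$. Hence
$$\hat d_p(x)=\frac1m\sum_{j\le m}Y_j^pK_1(x-W_j)+\frac1{n-m}\sum_{j>m}Y_j^pK_2(x-W_j)\tag{2.2}$$
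is unbiased for $f_T(x)$ when $p=0$ and for $d_T(x)$ when $p=1$. The first sum is omitted if $N=0$. Let $\hat\mu_N$ be $\hat d_1/\hat d_0$ truncated to $[-1,1]$, and zero where $\hat d_0\le0$.

Increasing $N$ transfers weight to the normal sample. Its contribution has a large variance at typical points, but a small one where $f_T$ is small.

### 2.3 Main result

**Theorem 1.** *Let Assumptions 2.1 and 2.2 hold. Put $s=1/\tau^2$ and $D=a-1+s/2$.*

1. *If $D\le0$, and in particular if $m=0$, then $R_n=n^{-1/2+o(1)}$.*

2. *If $D>0$, then*
$$n^{-\frac12-sD-o(1)}\le R_n\le n^{-\frac12-\frac{sD}{6\log(1+s/D)}+o(1)}.$$

3. *As $m\to\infty$, every predictor that uses only the first $m$ observations has maximal risk at least $m^{-s-o(1)}$.*

*The upper bounds hold for $\hat\mu_N$ with suitable non-random $N$ and $v$.*

MM assume that $m/n$ has a limit in $(0,1)$. Then $D=s/2$, and since $12\log3<14$ we obtain the following.

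**Corollary.** *Under the assumptions of Theorem 1, let $m/n$ converge to a limit in $(0,1)$. For large $n$,*
$$n^{-1/2-s^2/2-o(1)}\le R_n\le n^{-1/2-s^2/14}.$$
*If $\tau^2\ge2$, neither sample alone gives a maximal risk below $n^{-1/2-o(1)}$.*

**Remarks.** 1. At each fixed $x$, $(\hat\mu_0(x)-\mu(x))^2=O_p(1/n)$. Part 1 shows that the prediction risk is the square root of this order.

2. The cause is a group of mass about $n^{-1/2}$ at distance $\sqrt{\log n}$ from the rest of the population. The future instrument recognizes its members. In the second sample they are hidden by the error tails of everyone else, so the sign of their mean response cannot be learned. In the normal sample the background density is only about $n^{-s/2}$, and the group becomes visible when $mn^{-1+s/2}$ is large.

3. A polynomial loss occurs even for a known normal design. Let $m=0$ and $f=\gamma_{\sigma^2}$. We show in the appendix that the minimax risk over $|g|\le1$ is at least
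$$n^{-(\sigma^2+1)/(2\sigma^2+1)-o(1)}.\tag{2.3}$$
The Laplace subsample in the simulations of MM has $\sigma^2=5$ in our units, which gives the exponent $6/11$.

## 3 Past errors smoother than the future error

In Assumption 3.1 of MM, the characteristic functions of $V_1,V_2,U^F$ decay like $\exp(-\mu_i|t|^{\lambda_i})$ with $\lambda_1>\lambda_2>\max\{1,\lambda_3\}$. For a normal future error this means $\lambda_2>2$. We need only the logarithmic form of their condition, but we add a moment condition and exclude zeros of $\phi_2$.

**Assumption 3.1.** *$Ee^{c|V_i|}<\infty$ for $i=1,2$ and some $c>0$. The function $\phi_2$ has no zeros, and $\log|\phi_2(t)|\sim-\mu_2|t|^{\lambda_2}$ as $|t|\to\infty$, with $\mu_2>0$ and $\lambda_2>2$. For large $|t|$, $|\phi_1(t)|\le|\phi_2(t)|$.*

For example, let $f_2(x)$ be proportional to $(\int\cos(tx)e^{-t^4}dt)^2$. Then $\phi_2(t)$ is proportional to $e^{-t^4/8}\int e^{-3t^2u^2-2u^4}du$, so $\lambda_2=4$ and $\mu_2=1/8$.

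We use a minimum distance estimator. For a cutoff $\xi\ge2$, let
$$\Delta(f,g)=\sum_{p=0}^1\int_{|t|\le\xi+1}\Big|\frac{1}{(n-m)\phi_2(t)}\sum_{j>m}Y_j^pe^{itW_j}-\mathcal F_{g^pf}(t)\Big|^2dt .$$
Fix a sequence in $\mathcal C$ that is dense for the $L_1$ distance between pairs $(f,gf)$. Let $(\check f,\check g)$ be its first element with $\Delta\le\inf_{\mathcal C}\Delta+1/n$, and put
$$\check\mu=\frac{(\check g\check f)*\gamma}{\check f*\gamma}.$$

**Theorem 2.** *Let Assumption 2.1 hold and put $\kappa=2\pi/(\pi+4)$.*

1. *Under Assumption 3.1, with $\xi_n=[\log n/(2\mu_2)]^{1/\lambda_2}$,*
$$R_n=\exp\{-(\kappa+o(1))\,\xi_n^2\}.$$

2. *If $m=0$ and $V_2\sim N(0,\tau^2)$ with $\tau>1$, then*
$$n^{-\kappa/(\tau^2-\kappa^2/2)-o(1)}\le R_n\le n^{-\kappa/(\tau^2+2\kappa)+o(1)}.$$

*The upper bounds hold for $\check\mu$ with a suitable non-random $\xi$.*

**Remarks.** 1. With the sinc kernel and bandwidth $1/\xi$, the numerator and denominator of the CDH estimator have bias $O(e^{-\xi^2/2})$. In part 1, their variances are polynomially small in $n$ when $\xi=(1-\delta)\xi_n$ with $0<\delta<1$. The squared error at a fixed point is therefore $O_p(\exp\{-(1-\delta)^2\xi_n^2\})$. For the prediction risk, the best possible constant is $\kappa$ in place of 1.

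2. In part 2 the same estimator has pointwise squared error $O_p(n^{-1/\tau^2+o(1)})$. Both exponents in the theorem are asymptotic to $\kappa/\tau^2$ as $\tau\to\infty$. For $\tau^2\ge4$ the lower bound is already polynomially larger than $n^{-1/\tau^2}$.

3. The least favorable designs depend on $n$ and have a gap of radius about $\kappa\xi_n$. The lower bounds in both theorems remain valid when the design is revealed to the statistician.

## 4 Summary

With a normal future error, the mean squared prediction error over $\mathcal C$ is decided by regions where $T$ has small density. The tails of the past errors then matter as well as their smoothness, and a sample with the smoother error can improve the rate. We found the exponent $1/2$ under Assumption 2.2(2), the threshold at which a normal sample improves it, and the constant $2\pi/(\pi+4)$ under Assumption 3.1. Two exponents are bounded but not determined: the one above the threshold in Theorem 1, and the one for a fixed $\tau$ in Theorem 2.

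## Appendix - Proofs

For densities $f,k$ and a real function $\nu$ with $|\nu|\le f$, write
$$J(k)=\int\frac{(\nu*k)^2}{f*k},\qquad 0/0=0.$$
Translating $f$ and $\nu$ together does not change $J$.

**Lemma 1.** *If $mJ(f_1)+(n-m)J(f_2)<1/2$, then for the design $f$ every predictor has maximal risk over $|g|\le1$ at least $J(\gamma)/8$.*

*Proof.* Choose $g_l$ with values $\pm1$ and the same average as $\nu/f$ on every interval $[i/l,(i+1)/l)$. Then $g_l\to\nu/f$ weak-$*$ in $L_\infty$. Hence $(g_lf)*k\to\nu*k$ almost everywhere, with $|(g_lf)*k|\le f*k$. By dominated convergence the three values of $J$ converge. We may therefore assume that $\nu=gf$ with $g$ taking values $\pm1$.

Compare the regressions $g$ and $-g$. If $U_j$ has density $k$, the pair $(W_j,\pm g(X_j))$ has density $[(f*k)(w)\pm y(\nu*k)(w)]/2$ on $\mathbb R\times\{-1,1\}$. The Hellinger affinity of these two laws is
$$\int\sqrt{(f*k)^2-(\nu*k)^2}\ge1-J(k).$$
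Adding $\varepsilon_j$ cannot decrease it. The laws $P_\pm$ of the whole sample thus have affinity at least $1/2$, and $\int\min(dP_+,dP_-)\ge1/8$ by Le Cam's inequality (Tsybakov, 2009, Lemma 2.3). The two targets are $\pm\mu$, and
$$\int[(\hat\mu-\mu)^2+(\hat\mu+\mu)^2]f_T\ge2\int\mu^2f_T=2J(\gamma).$$
So the two risks sum to at least $J(\gamma)/4$. □

**Designs with a gap.** Fix a density $f_0$ on $[-1,1]$ with $\int e^{\sqrt{|x|}}f_0<C_0$. Let
$$Q_r(y)=\tfrac12(r^2-y^2)_+,\qquad
\rho_r(y)=\alpha_rf_0(y+r+1)+\exp\{-2\sqrt r-2\sqrt{|y|}-Q_r(y)\},$$
where $\alpha_r$ makes $\rho_r$ a density. As $r\to\infty$, $\alpha_r\to1$. The second term contributes at most $Ce^{\sqrt{r+1}-2\sqrt r}$ to $\int e^{\sqrt{|y+r+1|}}\rho_r(y)dy$. Hence for large $r$ a translate of $\rho_r$ is admissible in $\mathcal C$, and Lemma 1 with $f=\rho_r$ bounds $R_n$ from below.

For $|x|\le1$ we have $e^{-Q_r(y)}\gamma(x-y)\le\exp\{-\max(r^2,y^2)/2+|y|\}$. The first term of $\rho_r$ vanishes for $y>-r$. Therefore
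$$(\rho_r*\gamma)(x)\le e^{-r^2/2+Cr},\qquad|x|\le1.\tag{A.1}$$

**Lemma 2.** *Let Assumptions 2.1 and 2.2 hold, fix $v>0$ and put $B=(b-1)/v>1$. For $p=0,1$,*
$$\operatorname{Var}\hat d_p(x)\le C\,\Sigma(x),\qquad \Sigma(x)=\frac{B^{2N}f_T(x)^{1/b}}{m}+\frac{e^{-2N/b}}{n},$$
*where $C$ does not depend on $N$ and the first term is absent if $N=0$.*

*Proof.* For $z\ge0$, $\sum_{k\ge N}z^k/k!\le e^{-N/b}\exp(e^{1/b}z)$. Since $e^{1/b}(b-1)<b$,
$$|\mathcal F_{K_2}(t)|\le e^{-N/b}e^{-ct^2}/|\phi_2(t)|.$$
By Assumption 2.2(2), $\|K_2\|_\infty\le Ce^{-N/b}$. This bounds the variance of the second sum in (2.2).

Next, $K_1=\sum_{k<N}[(1-b)/2]^k\gamma_v^{(2k)}/k!$. Cramér's inequality states that $|\gamma^{(k)}(x)|\le C\sqrt{k!}\,e^{-x^2/4}$ (Abramowitz and Stegun, 1964, 22.14.17). Together with $\sqrt{(2k)!}\le2^kk!$ it gives
$$|K_1(x)|\le C\sum_{k<N}B^ke^{-x^2/(4v)},\qquad\text{so that}\qquad K_1^2\le CB^{2N}\gamma_v .$$
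For $j\le m$ it follows that
$$EY_j^{2p}K_1^2(x-W_j)\le CB^{2N}(f*\gamma_b)(x)\le CB^{2N}f_T(x)^{1/b}.$$
The last step is Jensen's inequality, because $\gamma_b$ is a constant multiple of $\gamma^{1/b}$. □

**Proof of Theorem 1.** *Upper bounds.* Considering separately the cases $|\hat d_0-f_T|\ge f_T/2$ and $|\hat d_0-f_T|<f_T/2$, we get
$$|\hat\mu_N-\mu|\le\min\big\{2,\ 4(|\hat d_0-f_T|+|\hat d_1-d_T|)/f_T\big\}.$$
By Lemma 2 and (2.1) with $M=(\log n)^2$, the risk is at most
$$C(\log n)^2\sup_x\min\{f_T(x),\Sigma(x)/f_T(x)\}+C/n.\tag{A.2}$$
For $N=0$ the supremum is at most $n^{-1/2}$, as required in part 1.

Now let $D>0$, and note that $D\le s/2$. Take
$$v=D/s^2,\qquad\ell=\frac{D}{4\log(1+s/D)},\qquad N=\lceil\ell\log n\rceil,\qquad\theta=\frac12+\frac\ell b.$$
Then $1/b=s/(1+D/s)\ge\max\{s-D,\,2s/3\}$ and
$$\log B+1/b\le\log(b/v)=\log(1+s/D).$$
If $f_T(x)\le n^{-\theta}$, the minimum in (A.2) is at most $n^{-\theta}$. Otherwise
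$$\Sigma(x)/f_T(x)\le n^{2\ell\log B+\theta(1-1/b)-a+o(1)}+n^{-\theta}.$$
The first term is at most $n^{-\theta+o(1)}$, because
$$2\ell\log B+2\theta-\frac\theta b-a\le2\ell\Big(\log B+\frac1b\Big)+1-a-\frac1{2b}\le\frac D2+\Big(\frac s2-D\Big)-\frac{s-D}2=0 .$$
Thus the risk is at most $n^{-\theta+o(1)}$, and $\ell/b\ge sD/[6\log(1+s/D)]$.

*Lower bounds in parts 1 and 2.* Fix $\delta>0$ and $\Lambda>0$. Let $r^2=\log n$, $f=\rho_r$ and
$$\nu(y)=n^{-1/2-\delta}\gamma_\Lambda(y)\cos\xi y,\qquad\text{where}\quad\frac{\Lambda\tau^2}{\Lambda+\tau^2}\,\xi^2=D_+\log n .$$
Since $e^{-Q_r}\ge n^{-1/2}$, we have $|\nu|\le f$ for large $n$. For $u>0$,
$$(\nu*\gamma_u)(x)=n^{-1/2-\delta}\exp\Big\{-\frac{\Lambda u\,\xi^2}{2(\Lambda+u)}\Big\}\gamma_{\Lambda+u}(x)\cos\frac{\Lambda\xi x}{\Lambda+u}.\tag{A.3}$$

Assumption 2.2(2) gives $|\nu|*f_2\le Cn^{-1/2-\delta}f_2$. Applied to the first term of $\rho_r$, it gives $f*f_2\ge ce^{-Cr}f_2$. Hence $nJ(f_2)\to0$.

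For every $x$ there is a unit interval outside $(-r,r)$ all of whose points are within $r+1$ of $x$. Integrating over it,
$$(f*f_1)(x)\ge\exp\{-sr^2/2-Cr-2\sqrt{|x|}\}.\tag{A.4}$$
With (A.3), this yields $mJ(f_1)\le n^{a-1+s/2-D_+-2\delta+o(1)}\to0$.

Finally, $\int_{-1}^1\cos^2(tx)dx$ is bounded away from zero uniformly in $t$. So (A.1) and (A.3) give
$$J(\gamma)\ge n^{-1/2-2\delta-sD_+(\Lambda+\tau^2)/(\Lambda+1)-o(1)}.$$
Apply Lemma 1, then let $\delta\to0$ and $\Lambda\to\infty$.

*Part 3.* Keep $r$ large and fixed. Take $f=\rho_r$ and $\nu(y)=c\gamma_\Lambda(y)\cos\xi y$, with $c$ so small that $|\nu|\le f$ and with $\Lambda\tau^2\xi^2/(\Lambda+\tau^2)=(1+\delta)\log m$. Formula (A.3), with $c$ in place of $n^{-1/2-\delta}$, and (A.4) give $mJ(f_1)\to0$ and
$$J(\gamma)\ge cm^{-(1+\delta)s(\Lambda+\tau^2)/(\Lambda+1)}.$$
Apply Lemma 1 with $n=m$ and take the same limits. □

**Proof of (2.3).** Let $f=\gamma_{\sigma^2}$, $y_0=\sigma\sqrt{\log n}$ and $\nu=n^{-\delta}fI_{[y_0,y_0+1]}$. The mass of $\nu$ is $n^{-1/2-\delta+o(1)}$. By Assumption 2.2(2), $f*f_2\ge cf_2$ and $\nu*f_2\le n^{-1/2-\delta+o(1)}f_2$, so $nJ(f_2)\to0$. For $x$ within distance one of $y_0(2\sigma^2+2)/(2\sigma^2+1)$, the integrand of $J(\gamma)$ equals
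$$n^{-1-2\delta+o(1)}\exp\Big\{-(x-y_0)^2+\frac{x^2}{2(\sigma^2+1)}\Big\}=n^{-1-2\delta+\sigma^2/(2\sigma^2+1)+o(1)}.$$
Apply Lemma 1 and let $\delta\to0$. □

**The harmonic extension of $Q_r$.** For $\operatorname{Im}z>0$ let
$$\Phi_r(z)=\frac1{\pi i}\int\frac{Q_r(y)}{y-z}dy=\frac1{2\pi i}\Big[(r^2-z^2)\log\frac{z-r}{z+r}-2rz\Big],$$
with the principal logarithm. This function is continuous up to the real line, and
$$\Phi_r'(z)=\frac i\pi\Big[z\log\frac{z-r}{z+r}+2r\Big].\tag{A.5}$$
Its real part $H_r$ is the Poisson integral of $Q_r$, so $0\le H_r\le r^2/2$. Extend it by $H_r(\bar z)=H_r(z)$. For $\eta>0$,
$$\Phi_r(i\eta)=H_r(i\eta)=\frac1\pi\big[(r^2+\eta^2)\arctan(r/\eta)-r\eta\big].\tag{A.6}$$
From now on,
$$\eta=\kappa\xi,\qquad A_r=\eta^2/2-\xi\eta-H_r(i\eta).$$
Note that $1/\kappa=1/2+2/\pi$.

**Lemma 3.** *(a) $2A_r+r^2/2\le-\kappa\xi^2$ for all $r\ge0$, with equality at $r=\eta$.*

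*(b) If $r^2\le2\kappa\xi^2$, then $x^2/2+H_r(x+i\eta)\ge H_r(i\eta)+x^2/6$ for all real $x$.*

*Proof.* (a) By (A.6), the derivative of the left side in $r$ is $r[1-(4/\pi)\arctan(r/\eta)]$. The maximum is therefore at $r=\eta$, where the value is $\eta^2(1/2+2/\pi)-2\xi\eta=-\kappa\xi^2$.

(b) As distributions, $Q_r''\ge-I_{(-r,r)}$. The Poisson measure of $(-r,r)$ seen from $x+i\eta$ is at most $(2/\pi)\arctan(r/\eta)$. This is less than $2/3$, since $r/\eta\le\sqrt{2/\kappa}<\sqrt3$. The even function $x^2/2+H_r(x+i\eta)$ thus has second derivative at least $1/3$. □

**Lemma 4.** *Let $\xi\ge2$ and $0\le r\le\pi\xi/2$. There is an entire function $G$ of exponential type at most $\xi$, with only real zeros, such that $|G(x+iy)|$ is nondecreasing in $|y|$ and*
$$\big|\log|G(z)|-\xi|\operatorname{Im}z|-H_r(z)\big|\le C\log(\xi+|z|),\qquad|\operatorname{Im}z|\ge1.\tag{A.7}$$
*The constant $C$ is absolute.*

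*Proof.* For $r=0$ take $G(z)=\cos\xi z$. Let $r>0$. The function $\omega(z)=\xi|\operatorname{Im}z|+H_r(z)$ is continuous, and harmonic off the real line. By (A.5), its Laplacian is the measure $2[\xi+r\beta(t/r)]dt$ on that line, where
$$\beta(u)=\frac1\pi\Big(u\log\Big|\frac{u+1}{u-1}\Big|-2\Big)\ge-\frac2\pi .$$
This measure is nonnegative because $r\le\pi\xi/2$. Put $S(t)=\pi^{-1}\int_0^t[\xi+r\beta(u/r)]du$. Since $\beta$ is integrable and bounded near zero, $S(t)\le C\xi t$ and $S(t)\to\infty$.

With $l_z(t)=\log|1-z^2/t^2|$ we have
$$\omega(z)=\omega(0)+\int_0^\infty l_z(t)\,dS(t).$$
Indeed, the two sides have the same Laplacian. The right side minus the left is therefore harmonic, and it is bounded above by $\omega(0)+C\xi|z|$, so it is affine. It is also even and vanishes at the origin.

Define $t_k$ by $S(t_k)=k$ and let $G(z)=e^{\omega(0)}\prod_{k\ge1}(1-z^2/t_k^2)$. The product converges because $t_k\ge k/(C\xi)$. Each factor has modulus nondecreasing in $|\operatorname{Im}z|$. For $|\operatorname{Im}z|\ge1$, integration by parts gives
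$$\big|\log|G(z)|-\omega(z)\big|=\Big|\int_0^\infty(S-\lfloor S\rfloor)\,l_z'\,dt\Big|\le\int_0^\infty\min(1,C\xi t)\,|l_z'(t)|\,dt .$$
For $t\le2|z|$ use $|l_z'(t)|\le|t-z|^{-1}+|t+z|^{-1}+2/t$. For $t>2|z|$ use $|l_z'(t)|\le C|z|^2/t^3$. This proves (A.7). The bound on the type follows from (A.7), the monotonicity and the boundedness of $H_r$. □

**Lemma 5.** *Let $q$ be a density, let $\nu$ be real with $|\nu|\le q$, and let $\xi\ge2$. Put $\epsilon^2=\int_{|t|\le\xi+1}|\mathcal F_\nu|^2$. With an absolute constant $C$, for every $x$,*
$$\frac{(\nu*\gamma)^2(x)}{(q*\gamma)(x)}\le e^{C\xi\log\xi}\big(e^{-\kappa\xi^2}+\epsilon^2e^{\kappa\xi^2}\big).$$

*Proof.* By translation take $x=0$. Define $r\ge0$ by $\int e^{-y^2/2}q(y)dy=e^{-r^2/2}$. The left side is at most $(q*\gamma)(0)\le e^{-r^2/2}$, so we may assume that $r^2\le2\kappa\xi^2$. Then $r<\pi\xi/2$. Also,
$$\int e^{Q_r}q\le1+e^{r^2/2}\int e^{-y^2/2}q(y)dy=2.\tag{A.8}$$
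We approximate $\gamma$ by a band-limited function, allowing an error proportional to $e^{Q_r}$.

Take $G$ from Lemma 4 and put $G_1(z)=G(z)[\sin(z/k)/(z/k)]^k$. Here $k$ is a fixed integer exceeding the constant in (A.7) by at least one. The type of $G_1$ is at most $\xi+1$. Since $|Q_r(y+t)-Q_r(y)|\le\min(r|t|,r^2)$, we have $H_r(y+i)\le Q_r(y)+C\xi\log\xi$. From $|G(y)|\le|G(y+i)|$ and (A.7),
$$|G_1(y)|\le\frac{e^{C\xi\log\xi+Q_r(y)}}{1+|y|},\qquad y\in\mathbb R.\tag{A.9}$$

Let $\Gamma$ be the positively oriented boundary of the strip $|\operatorname{Im}w|<\eta$. On $\Gamma$, $|\sin(w/k)|\ge\sinh(\eta/k)\ge1/k$. So (A.7) and Lemma 3(b) give
$$|\gamma(w)/G_1(w)|\le(\xi+|t|)^Ce^{A_r-t^2/6},\qquad w=t\pm i\eta.\tag{A.10}$$
Following Hermite's interpolation formula, define
$$K(y)=\frac1{2\pi i}\int_\Gamma\frac{\gamma(w)}{G_1(w)}\,\frac{G_1(w)-G_1(y)}{w-y}\,dw .$$
As a function of $y$, the second fraction is entire of type at most $\xi+1$. Its $L_2$ norm is at most $C(|G_1(w)|+\|G_1\|_2)$. The integral therefore converges in $L_2$, and by the Paley–Wiener theorem $\mathcal F_K$ vanishes outside $[-\xi-1,\xi+1]$.

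By Cauchy's formula, (A.9) and (A.10),
$$|\gamma(y)-K(y)|=\frac{|G_1(y)|}{2\pi}\Big|\int_\Gamma\frac{\gamma(w)\,dw}{G_1(w)(w-y)}\Big|\le\frac{e^{C\xi\log\xi+A_r+Q_r(y)}}{1+|y|}.$$
Lemma 3(a) gives $2A_r+r^2\le r^2/2-\kappa\xi^2\le0$. Hence $A_r+Q_r\le0$ and $\|K\|_2\le e^{C\xi\log\xi}$. Using (A.8) for the first term below and Parseval's identity for the second,
$$|(\nu*\gamma)(0)|\le\int|\gamma-K|\,q+\Big|\int K\nu\Big|\le e^{C\xi\log\xi}(e^{A_r}+\epsilon).$$
Square this and divide by $(q*\gamma)(0)=e^{-r^2/2}/\sqrt{2\pi}$. Lemma 3(a) and $r^2/2\le\kappa\xi^2$ finish the proof. □

The next lemma shows that the constant $\kappa$ in the first term of Lemma 5 cannot be increased.

**Lemma 6.** *For large $\xi$ and $r=\kappa\xi$ there is a real function $\nu$ such that $|\nu|\le\rho_r$, $|\nu(y)|\le e^{-c|y|^{3/4}}$ and $\mathcal F_\nu=0$ on $[-\xi,\xi]$. With $f=\rho_r$, it satisfies $J(\gamma)\ge e^{-\kappa\xi^2-C\xi}$.*

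*Proof.* In the closed upper half-plane let
$$\Omega(z)=\exp\{-(1-iz)^{3/4}\},\qquad F(z)=e^{i\xi z-\Phi_r(z)}\Omega(z).$$
There $|\Omega(z)|\le\exp\{-\cos(3\pi/8)|z|^{3/4}\}$ and $|e^{-\Phi_r}|\le1$. On the real line $|e^{-\Phi_r}|=e^{-Q_r}$. Thus $\nu=c_1e^{-2\sqrt r}\operatorname{Re}F$ satisfies both pointwise bounds if the absolute constant $c_1>0$ is small. Closing the contour in the upper half-plane shows that $\mathcal F_F(t)=0$ for $t\ge-\xi$. Hence $\mathcal F_\nu=0$ on $[-\xi,\xi]$.

Let $\psi(z)=-z^2/2+i\xi z-\Phi_r(z)$. Since $r=\eta$, formulas (A.5) and (A.6) give
$$\psi(i\eta)=A_r,\qquad\psi'(i\eta)=i(\xi-\eta/\kappa)=0,\qquad\psi''(i\eta)=-\tfrac12-\tfrac1\pi .$$
On the line $\operatorname{Im}z=\eta$ we have $|\psi'''|\le C/\xi$ and $|\Omega'/\Omega|\le\eta^{-1/4}$. Move the integral defining $F*\gamma$ to that line. For $x=u/\xi$ with $|u|\le1$,
$$\frac{\sqrt{2\pi}\,(F*\gamma)(x)}{e^{A_r}\Omega(i\eta)}=e^{i\kappa u}\int e^{\psi(t+i\eta)-\psi(i\eta)}\,\frac{\Omega(t+i\eta)}{\Omega(i\eta)}\,e^{tx-x^2/2}\,dt .$$
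By Lemma 3(b) the integrand is dominated by $e^{-t^2/6+2|t|}$. As $\xi\to\infty$, the integral therefore tends to $\int e^{-(1/2+1/\pi)t^2/2}dt>0$, uniformly in $u$.

Since $\cos\kappa u>1/2$ and $\Omega(i\eta)=e^{-(1+\eta)^{3/4}}$, we obtain $(\nu*\gamma)(x)\ge e^{A_r-C\xi}$ for $|x|\le1/\xi$. By (A.1) and the equality in Lemma 3(a),
$$J(\gamma)\ge e^{2A_r+r^2/2-C\xi}=e^{-\kappa\xi^2-C\xi}.\qquad\square$$

**Proof of Theorem 2.** *Upper bounds.* Put $q=(f+\check f)/2$ and $\nu_p=(\check g^p\check f-g^pf)/2$ for $p=0,1$. Then $|\nu_p|\le q$ and
$$(\check\mu-\mu)(q*\gamma)=2\,\nu_1*\gamma-(\check\mu+\mu)\,\nu_0*\gamma .$$
Since $|\check\mu+\mu|\le2$ and $f_T\le2\,q*\gamma$,
$$(\check\mu-\mu)^2f_T\le16\sum_{p=0}^1\frac{(\nu_p*\gamma)^2}{q*\gamma}.$$
The empirical transforms in $\Delta$ are unbiased and have variance at most $C/(n|\phi_2(t)|^2)$. By the definition of $(\check f,\check g)$,
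$$E\sum_{p=0}^1\int_{|t|\le\xi+1}|\mathcal F_{\nu_p}|^2\le E\Delta(f,g)+\frac1n\le\frac{C\xi}{n\min_{|t|\le\xi+1}|\phi_2(t)|^2}.$$
Apply Lemma 5 on $|x|\le\xi^4$ and (2.1) elsewhere. As $\xi\to\infty$, the maximal risk of $\check\mu$ is at most
$$e^{o(\xi^2)}\Big(e^{-\kappa\xi^2}+\frac{e^{\kappa\xi^2}}{n\min_{|t|\le\xi+1}|\phi_2(t)|^2}\Big).$$

In part 1 take $\xi=(1-\delta)\xi_n$. The denominator is $n^{1-(1-\delta)^{\lambda_2}+o(1)}$ and $\xi^2=o(\log n)$, so the second term is negligible. Let $\delta$ tend to zero slowly. In part 2 take $\xi^2=\log n/(\tau^2+2\kappa)$.

*Lower bounds.* Let $\xi\to\infty$ with $\xi^2=O(\log n)$, and take $f=\rho_r$ and $\nu$ from Lemma 6. Put $M=(\log n)^{3/2}$. For $|x|\le M$, the second term of $\rho_r$ gives
$$(f*f_i)(x)\ge c\exp\{-r^2/2-2\sqrt r-2\sqrt M\}=n^{-o(1)}e^{-r^2/2}.$$
By the spectral gap and Plancherel's theorem, $\|\nu*f_i\|_2^2\le C\sup_{|t|\ge\xi}|\phi_i(t)|^2$. For $|x|>M$, bound the integrand of $J(f_i)$ by $|\nu|*f_i$. That range contributes at most
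$$\int_{|y|>M/2}|\nu|+P(|V_i|>M/2)\le Ce^{-cM^{3/4}}=o(1/n).$$
Therefore, for each type of error present in the sample,
$$nJ(f_i)\le n^{1+o(1)}e^{\kappa^2\xi^2/2}\sup_{|t|\ge\xi}|\phi_i(t)|^2+o(1).$$

This tends to zero for $\xi=(1+\delta)\xi_n$ in part 1, and for $\xi^2=(1+\delta)\log n/(\tau^2-\kappa^2/2)$ in part 2. Lemmas 1 and 6 then give $R_n\ge e^{-\kappa\xi^2-C\xi}$. Let $\delta\to0$. □

## References

Abramowitz, M., Stegun, I. A., 1964. Handbook of Mathematical Functions. National Bureau of Standards, Washington, DC.

Block, A., Jia, Z., Polyanskiy, Y., Rakhlin, A., 2022. Rate of convergence of the smoothed empirical Wasserstein distance. arXiv:2205.02128.

Butucea, C., Comte, F., 2009. Adaptive estimation of linear functionals in the convolution model and applications. Bernoulli 15, 69–98.

Butucea, C., Tsybakov, A. B., 2008. Sharp optimality in density deconvolution with dominating bias. I. Theory of Probability and Its Applications 52, 24–39.

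Carroll, R. J., Delaigle, A., Hall, P., 2009. Nonparametric prediction in measurement error models. Journal of the American Statistical Association 104, 993–1003.

Dang, H., Patil, P., Rinaldo, A., 2026. High-dimensional prediction with covariate measurement error: minimax rates and spectral instance optimality. arXiv:2612.42617.

Delaigle, A., Hall, P., Müller, H.-G., 2007. Accelerated convergence for nonparametric regression with coarsened predictors. Annals of Statistics 35, 2639–2653.

Goldfeld, Z., Greenewald, K., Niles-Weed, J., Polyanskiy, Y., 2020. Convergence of smoothed empirical measures with applications to entropy estimation. IEEE Transactions on Information Theory 66, 4368–4391.

Koosis, P., 1988, 1992. The Logarithmic Integral, Vols. I and II. Cambridge University Press.

Liu, J., 2026. Sharp minimax rates for estimating Gaussian mixture scores under tail constraints. arXiv:2612.20249.

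Masry, E., Rice, J. A., 1992. Gaussian deconvolution via differentiation. Canadian Journal of Statistics 20, 9–21.

Mynbaev, K., Martins-Filho, C., 2015. Consistency and asymptotic normality for a nonparametric prediction under measurement errors. Journal of Multivariate Analysis 139, 166–188.

Tsybakov, A. B., 2009. Introduction to Nonparametric Estimation. Springer, New York.

Wu, D., Chen, L., Misiakiewicz, T., Mondelli, M., 2026. When do data mixtures improve scaling laws? Insights from high-dimensional regression. arXiv:2609.38011.

Zamolodtchikov, P., 2026. A minimax theory of nonparametric regression under covariate shift. arXiv:2603.05897.
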